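\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Optimal discretization rates for matching for teams\\ and Wasserstein barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Equilibria of matching for teams, and Wasserstein barycenters in particular, can be computed by linear programming once each population is replaced by $N$ atoms. Carlier, Oberman and Oudet proved convergence, with an error $N^{-1/d}$ on the value and no rate for the minimizers. We show that, for $C^{1,1}$ costs and arbitrary measures, the atoms can be placed so that the error is $N^{-2/d}$. If the qualities have dimension $k$ with $2\le k<d$, the exponent improves to $\min\{\frac2k,\frac12+\frac{4-k}{2d}\}$. These exponents are optimal. If one population has a bounded density and a twisted cost, the equilibrium converges in $W_1$ with half the exponent, which for barycenters gives the optimal rate $N^{-1/d}$.
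\end{abstract}

\section{Introduction}

The most direct way to compute with optimal transport is to replace the data by finitely many Dirac masses and to solve a linear program. Let $X$ and $Z$ be compact metric spaces and $c\in C(X\times Z)$. The transport cost between $\mu\in\PP(X)$ and $\nu\in\PP(Z)$ has a primal and a dual expression (see \cite{villani}):
\begin{equation}\label{MK}
W_c(\mu,\nu)=\min_{\gamma\in\Pi(\mu,\nu)}\int c\,d\gamma
=\max_{\varphi\in C(Z)}\Big\{\int\varphi^c\,d\mu+\int\varphi\,d\nu\Big\}.
\end{equation}
Here $\Pi(\mu,\nu)$ is the set of couplings and $\varphi^c(x):=\min_{z\in Z}\{c(x,z)-\varphi(z)\}$. For $c=|x-z|^p$ the cost is $W_p^p$, where $W_p$ is the Wasserstein distance.

In the matching for teams model of Carlier and Ekeland \cite{ce}, there are $I$ populations, with type distributions $\mu_i\in\PP(X_i)$ and costs $c_i\in C(X_i\times Z)$. The equilibrium distributions of the quality $z\in Z$ are the solutions of
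\begin{equation}\label{primal}
\min_{\nu\in\PP(Z)}J(\nu),\qquad J(\nu):=\sum_{i=1}^I W_{c_i}(\mu_i,\nu).
\end{equation}
The choice $c_i=\lambda_i|x-z|^2$ gives the Wasserstein barycenters of Agueh and Carlier \cite{ac}.

Carlier, Oberman and Oudet \cite{coo} approximated \eqref{primal} by a linear program with $IN^2$ unknowns, where $N$ is the number of atoms per measure. For Lipschitz costs in dimension $d$, their convergence result \cite[Proposition 2.2]{coo} gives an error $O(N^{-1/d})$ on the value, and weak convergence of minimizers along subsequences. It makes no assumption on the measures. We ask for the best rate that this program can reach, still for arbitrary measures.

\smallskip

Several partial answers are known. The scheme of Neufeld and Xiang \cite{nx} produces feasible approximate equilibria for Lipschitz costs, which again converge along subsequences. For two marginals, Bartels and Hertzog \cite{bh} give a second order estimate on a fixed mesh, but such an estimate cannot hold for all measures (Section \ref{sec:fixed}). The best general bounds we know come from independent sampling. For $C^{1,1}$ costs it yields the error $N^{-\min\{1/2,\,2/k\}}$, with a logarithm if $k=4$, where $k$ is the smaller of the dimensions of $X$ and $Z$. See Chizat et al.\ \cite{chizat}, Manole and Niles-Weed \cite{mn}, and Hundrieser, Staudt and Munk \cite{hsm}. In the plane, neither grids nor samples do better than $N^{-1/2}$ in general.

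For the minimizers, Carlier, Delalande and M\'erigot \cite{cdm} obtained the rate $N^{-1/(6d)}$ in $W_2$ for barycenters, when one density is bounded above and below on a suitable domain. Sharp coercivity estimates for quadratic transport have since been proved by M\'erigot and by Ford (see \cite{ford} for both). Han and Zhu \cite{hz} proved $1/4$-H\"older stability of the multi-marginal maps associated with barycenters.

\smallskip

For $C^{1,1}$ costs, the results of this article are the following. Lipschitz and $C^{1,s-1}$ costs are treated at the same time, and the precise statements are in Section \ref{sec:main}.
\begin{itemize}
\item Every measure on $[0,1]^d$ has a discretization with $N$ atoms whose error is $O(N^{-2/d})$, for all costs at once (Sections \ref{sec:quad} and \ref{sec:univ}). In the plane, an accuracy $\eps$ thus requires $O(\eps^{-2})$ unknowns instead of $O(\eps^{-4})$.

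\item If the quality space has dimension $d_0$ with $2\le d_0<d$, atoms adapted to the cost do better (Section \ref{sec:low}). Lower bounds (Section \ref{sec:lower}) show that we obtain the optimal exponent for every $d$ and every $d_0\ge2$. It exceeds the earlier exponents for $d_0=2,3$:
\begin{center}
\begin{tabular}{l|c|c|c|c}
$(d,d_0)$ & $(2,2)$ & $(3,3)$ & $(d,2)$, $d>2$ & $(d,3)$, $d>3$\\ \hline
partitions \cite{coo} & $1/2$ & $1/3$ & $1/d$ & $1/d$\\
sampling \cite{hsm} & $1/2$ & $1/2$ & $1/2$ & $1/2$\\
optimal exponent & $1$ & $2/3$ & $1/2+1/d$ & $1/2+1/(2d)$
\end{tabular}
\end{center}
When both dimensions are at least $4$, it equals the exponent of sampling.

\item The computed equilibrium converges like the square root of the error, provided that a single population has a bounded density and a twisted cost (Section \ref{sec:dual}). For barycenters this is the optimal rate $N^{-1/d}$ in $W_1$.
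\end{itemize}
For $d_0=1<d$ our upper and lower bounds do not match (Remark \ref{rem:one}). Our results concern the size of the linear program, and we do not estimate the work needed to place the atoms.

\section{Matching for teams and rates of approximation}

In this section we recall the linear program, state the results, and explain why the atoms must depend on the measures. We take $X_i=[0,1]^{d_i}$ and $Z=[0,1]^{d_0}$. When only one population is involved, we drop the index and write $X=[0,1]^d$. Constants denoted by $C$ depend only on the dimensions.

For $1\le s\le2$, let $\KK_s$ be the set of $1$-Lipschitz functions $c$ on $\R^d\times\R^{d_0}$ which, if $s>1$, are differentiable and satisfy
\[
|\nabla c(\xi)-\nabla c(\xi')|\le|\xi-\xi'|^{s-1}\qquad\text{for all }\xi,\xi'.
\]
A cost of class $C^{1,s-1}$ on $X\times Z$ (Lipschitz, if $s=1$) extends to a multiple of an element of $\KK_s$, so this is only a normalization.

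\subsection{Equilibria and the linear program}

The dual of \eqref{primal} is
\begin{equation}\label{dual}
\max\Big\{\DD(\varphi):=\sum_{i=1}^I\int\varphi_i^{c_i}\,d\mu_i\ :\ \varphi_i\in C(Z),\ \sum_{i=1}^I\varphi_i=0\Big\}.
\end{equation}
By \cite{ce}, for compact metric spaces and continuous costs, both problems have solutions and their values agree. An equilibrium $(\varphi_i,\gamma_i,\nu)$ consists of a solution $\varphi$ of \eqref{dual} (the transfers), a solution $\nu$ of \eqref{primal}, and optimal plans $\gamma_i$ for $W_{c_i}(\mu_i,\nu)$.

Let $Z_h=Z\cap h\mathbb Z^{d_0}$, where $1/h$ is an integer, and let $N_0$ be its cardinality. Given probability measures $\mu_i^N=\sum_{j\le N_i}m_i^j\delta_{x_i^j}$, the program of \cite{coo} is
\begin{equation}\label{LP}
v_N:=\min\Big\{\sum_{i,j}\sum_{z\in Z_h}c_i(x_i^j,z)\gamma_i^{j,z}\ :\ \gamma\ge0,\ \sum_z\gamma_i^{j,z}=m_i^j,\ \sum_j\gamma_i^{j,z}=\nu_z\Big\},
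\end{equation}
where the weights $\nu_z$ are free. Equivalently, $v_N$ is the minimum of $J_N:=\sum_iW_{c_i}(\mu_i^N,\cdot)$ on $\PP(Z_h)$. We denote by $\nu^N$ any minimizer. We denote by $\varphi^N$ any solution of \eqref{dual} for the data $(\mu_i^N,Z_h)$, extended to $Z$ by multilinear interpolation. The extension still satisfies $\sum_i\varphi_i^N=0$.

The error made by replacing a population $\mu$ with $\mu'$ is
\begin{equation}\label{ec}
e_c(\mu,\mu'):=\sup_{\nu\in\PP(Z)}|W_c(\mu,\nu)-W_c(\mu',\nu)|
=\sup_{\varphi\in C(Z)}\Big|\int\varphi^c\,d(\mu-\mu')\Big|.
\end{equation}
The two suprema agree because of \eqref{MK} and of the converse formula
\begin{equation}\label{converse}
\int\varphi^c\,d\mu=\min_{\nu\in\PP(Z)}\Big\{W_c(\mu,\nu)-\int\varphi\,d\nu\Big\},
\end{equation}
in which the minimum is attained by sending each $x$ to a minimizer of $c(x,\cdot)-\varphi$. For $c\in\KK_s$ the functions $\varphi^c$ are $1$-Lipschitz, so that $e_c\le W_1$. This is the estimate used in \cite{coo}.

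\subsection{Rates of convergence}\label{sec:main}

Set
\begin{equation}\label{alpha}
\alpha(d,d_0):=\min\Big\{\frac sk,\ \frac12+\frac{2s-k}{2d}\Big\},\qquad k:=\min\{d,d_0\}.
\end{equation}
If $d\le d_0$, both terms equal $s/d$.

\begin{thm}\label{thm:one}
Let $1\le s\le2$, $N\ge2$ and $\alpha=\alpha(d,d_0)$.
\begin{itemize}
\item[(a)] For every $\mu\in\PP(X)$ there is $\mu^N\in\PP(X)$ with at most $N$ atoms, depending only on $\mu$ and $N$, such that
\[
e_c(\mu,\mu^N)\le CN^{-s/d}\qquad\text{for all }c\in\KK_s .
\]
\item[(b)] Let $2\le d_0<d$. For every $\mu\in\PP(X)$ and every $c\in\KK_s$ there is $\mu^N\in\PP(X)$ with at most $N$ atoms such that
\[
e_c(\mu,\mu^N)\le CN^{-\alpha}\log N .
\]
\item[(c)] Let $d,d_0\ge1$, let $\mu$ be the Lebesgue measure on $X$, and let $\alpha'>\alpha$. There is $c\in\KK_s$, depending on $N$, such that
\[
e_c(\mu,\mu')\ge\kappa N^{-\alpha'}
\]
for every $\mu'\in\PP(X)$ with at most $N$ atoms, where $\kappa>0$ does not depend on $N$. If $\alpha=s/k$, one can take $\alpha'=\alpha$.
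\end{itemize}
\end{thm}

Now discretize each population by (a) or by (b). Put $r_i:=N_i^{-s/d_i}$ in the first case and $r_i:=N_i^{-\alpha(d_i,d_0)}\log N_i$ in the second, and let
\[
\eps:=\sum_{i=1}^I\big(r_i+N_0^{-s/d_0}\big).
\]

\begin{thm}\label{thm:teams}
Let $c_1,\dots,c_I\in\KK_s$, and let the measures $\mu_i$ be arbitrary.
\begin{itemize}
\item[(a)] One has $|v_N-\min J|\le C\eps$ and $0\le J(\nu^N)-\DD(\varphi^N)\le C\eps$.
\item[(b)] There are a function $f$ on $Z$ with $\Lip(f)\le\sqrt\eps$, and an exact solution $\bar\nu$ of \eqref{primal} for the costs $c_1+f,c_2,\dots,c_I$, such that $W_1(\nu^N,\bar\nu)\le C\sqrt\eps$.
\item[(c)] Assume that $s=2$, that $\mu_1$ has a density bounded by $M$, and that for some $\tau>0$
\begin{equation}\label{twist}
|\nabla_xc_1(x,z)-\nabla_xc_1(x,z')|\ge\tau|z-z'|\qquad(x\in X_1,\ z,z'\in Z).
\end{equation}
Then \eqref{primal} has a unique solution $\nu$, and for every solution $\varphi$ of \eqref{dual},
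\[
\tau\,W_1(\nu^N,\nu)+\big\|\nabla(\varphi_1^N)^{c_1}-\nabla\varphi_1^{c_1}\big\|_{L^1(\mu_1)}\le C\sqrt{M\eps}.
\]
\end{itemize}
\end{thm}

\subsection{Fixed meshes}\label{sec:fixed}

Take $d=d_0$ and $c=|x-z|^2$. Let $a\in X$ and let $z_0$ be the center of $Z$. The function $\psi_0(x)=|x-z_0|^2-|a-z_0|^2$ is the $c$-transform of $|a-z_0|^2-L|z-z_0|$ for large $L$. If $\psi_1$ is the $c$-transform of $|z-a|^2$, then
\[
\psi_0(x)-\psi_1(x)=2\max_{z\in Z}\,(x-a)\cdot(z-z_0)=\sum_{l=1}^d|x_l-a_l|.
\]
By \eqref{ec}, it follows that $e_c(\delta_a,\rho)\ge\frac12\int|x-a|\,d\rho$ for every $\rho\in\PP(X)$.

If $N$ atoms are prescribed in advance, take $\mu=\delta_a$ with $a$ at distance at least $N^{-1/d}/C$ from all of them. If instead a partition into $N$ cells is prescribed, with one free atom per cell, let $\mu$ have two equal masses in one cell, at distance at least $N^{-1/d}/C$ from each other. In both cases the error is at least $N^{-1/d}/C$. So the rate of \cite{coo} cannot be improved for such schemes.

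In particular, the second order bound of \cite[Proposition 3.1]{bh}, in the version cited, needs a hypothesis on the measures. For $\mu=\delta_{h/2}$ and $\nu=\frac12(\delta_0+\delta_1)$ on $[0,1]$, nodal discretization with step $h$ changes $W_2^2$ by $h/2-h^2/4$.

\section{Discretization of the populations}

We first construct a quadrature rule for convex functions, then apply it to $c$-transforms, and finally randomize it to take advantage of a small quality space.

\subsection{Quadrature of convex functions}\label{sec:quad}

For the Lebesgue measure, the best quadrature error on convex functions has order $N^{-2/d}$, as shown by Katscher, Novak and Petras \cite{knp}. To handle an arbitrary measure, we write it as the image of the Lebesgue measure by the gradient of a convex potential, and we discretize the potential. The next lemma shows that a uniform error on the potential has only a linear effect. It is an analytic counterpart of the monotonicity of mixed volumes, and is related to the estimates on gradients of convex functions in \cite{ccm}.

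\begin{lem}\label{lem:div}
Let $u,v:\R^d\to\R$ be convex, with $u$ smooth and $|\nabla u|\le L$. For every Lipschitz function $\zeta$ on $X$,
\[
\Big|\int_X\nabla u(\nabla v(y))\cdot\nabla\zeta(y)\,dy\Big|\le2dL\,\osc_X\zeta,
\]
where $\osc_X\zeta=\max_X\zeta-\min_X\zeta$.
\end{lem}

\begin{proof}
The gradients of the mollifications of $v$ converge to $\nabla v$ almost everywhere. By dominated convergence, we may therefore assume that $v$ is smooth. The field $F=\nabla u\circ\nabla v$ satisfies $|F|\le L$, and
\[
\dive F=\tr\big(D^2u(\nabla v)\,D^2v\big)\ge0
\]
because both matrices are positive semidefinite. Since $\partial X$ has area $2d$, the divergence theorem gives $\int_X|\dive F|=\int_X\dive F\le2dL$. Integrating by parts, we get $|\int_XF\cdot\nabla\zeta|\le4dL\|\zeta\|_\infty$. Adding a constant to $\zeta$ makes $\|\zeta\|_\infty=\frac12\osc_X\zeta$.
\end{proof}

Let $\mu\in\PP(X)$. By Brenier's theorem \cite{brenier}, there is a convex function $w$ whose gradient pushes the Lebesgue measure on $X$ forward to $\mu$. We may take it of the form $w(y)=\max_{x\in X}\{x\cdot y-\psi(x)\}$, so that it is finite on $\R^d$ and $\nabla w\in X$.

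We approximate $w$ by Dudley's argument for convex bodies \cite{dudley}. Fix an integer $n\ge1$ and divide $[0,2]^d$ into $n^d$ cubes of side $2/n$. Classify the points $y\in X$ at which $w$ is differentiable according to the cube that contains $y+\nabla w(y)$. Pick a point $y_j$ in each nonempty class, and set
\[
p_j:=\nabla w(y_j),\qquad\ell_j(y):=w(y_j)+p_j\cdot(y-y_j),\qquad\widetilde w:=\max_j\ell_j\le w .
\]
If $y$ is in the class of $y_j$, convexity and the inequality $a\cdot b\le|a+b|^2/4$ give
\[
w(y)-\ell_j(y)\le(\nabla w(y)-p_j)\cdot(y-y_j)\le\tfrac14\big|y+\nabla w(y)-y_j-p_j\big|^2\le\frac d{n^2}.
\]
Hence, by continuity,
\begin{equation}\label{dud}
0\le w-\widetilde w\le d/n^2\qquad\text{on }X.
\end{equation}

Discard repetitions among the $\ell_j$. The polyhedra $P_j:=\{y\in X:\widetilde w(y)=\ell_j(y)\}$ then partition $X$ up to a null set, and we keep those of positive volume $m_j$. Let $\rho_j$ be the image by $\nabla w$ of the uniform probability on $P_j$, and let $x_j$ be its center of mass.

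\begin{prop}\label{prop:quad}
The decomposition $\mu=\sum_jm_j\rho_j$ has at most $n^d$ terms. For every convex Lipschitz function $u$ on $X$,
\begin{equation}\label{jensen}
0\le\int u\,d\mu-\sum_jm_ju(x_j)\le\frac{4d^2}{n^2}\Lip(u).
\end{equation}
\end{prop}

\begin{proof}
The lower bound is Jensen's inequality. For the upper bound, let $L=\Lip(u)$. Extend $u$ to $\R^d$ by $\min_{x'\in X}\{u(x')+L|x-x'|\}$ and mollify. This reduces the proof to a smooth convex $u$ with $|\nabla u|\le L$. By convexity,
\begin{align*}
u(\nabla w(y))&\le u(p_j)+\nabla u(\nabla w(y))\cdot(\nabla w(y)-p_j),\\
u(x_j)&\ge u(p_j)+\nabla u(p_j)\cdot(x_j-p_j).
\end{align*}
Subtract, integrate over $P_j$ and sum over $j$. Since $m_jx_j=\int_{P_j}\nabla w$ and $\nabla\widetilde w=p_j$ almost everywhere on $P_j$, we obtain
\[
\int u\,d\mu-\sum_jm_ju(x_j)\le\int_X\big(\nabla u(\nabla w)-\nabla u(\nabla\widetilde w)\big)\cdot\nabla(w-\widetilde w)\,dy .
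\]
Apply Lemma \ref{lem:div} with $\zeta=w-\widetilde w$, once for $v=w$ and once for $v=\widetilde w$, and use \eqref{dud}.
\end{proof}

\subsection{Atoms independent of the cost}\label{sec:univ}

A standard regularization reduces $c$-transforms to convex functions.

\begin{lem}\label{lem:smooth}
Let $c\in\KK_s$ and $0<t\le1$. There is $\Lambda\in[0,Ct^{s-2}]$ such that, for every $\varphi\in C(Z)$, some convex function $u$ on $X$ satisfies
\[
\Lip(u)\le Ct^{s-2},\qquad\big\|\varphi^c-(\Lambda|x|^2-u)\big\|_{L^\infty(X)}\le Ct^s .
\]
The same holds with the roles of $X$ and $Z$ exchanged.
\end{lem}

\begin{proof}
Let $c_t$ be the convolution of $c$, in the variable $x$, with an even mollifier of radius $t$. Then $|c_t-c|\le Ct^s$, $|\nabla_xc_t|\le1$ and $|D_x^2c_t|\le Ct^{s-2}=:2\Lambda$. The function
\[
u(x):=\max_{z\in Z}\{\Lambda|x|^2-c_t(x,z)+\varphi(z)\}
\]
is a maximum of convex functions and has the required properties.
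\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}(a)]
Take $n=\lfloor N^{1/d}\rfloor$ and $\mu^N=\sum_jm_j\delta_{x_j}$. Use Lemma \ref{lem:smooth} with $t=1/n$, and apply \eqref{jensen} to $u$ and to $\Lambda|x|^2$. For every $\varphi$, this gives
\[
\Big|\int\varphi^c\,d(\mu-\mu^N)\Big|\le Ct^s+Ct^{s-2}n^{-2}\le CN^{-s/d}.\qedhere
\]
\end{proof}

We shall also need to know that $c$-transforms are nearly affine on the pieces $\rho_j$. Define the seminorm
\[
R(\psi):=\sum_jm_j\inf_{\ell\text{ affine}}\int|\psi-\ell|\,d\rho_j\le\|\psi\|_\infty .
\]
If $u$ is convex and Lipschitz and $\ell$ supports $u$ at $x_j$, then $\int|u-\ell|\,d\rho_j=\int u\,d\rho_j-u(x_j)$. So \eqref{jensen} gives $R(u)\le4d^2n^{-2}\Lip(u)$. By Lemma \ref{lem:smooth} with $t=1/n$,
\begin{equation}\label{flat}
R(\varphi^c)\le Cn^{-s}\qquad(c\in\KK_s,\ \varphi\in C(Z)).
\end{equation}

\begin{rem}
The proof of (a) uses only the regularity of $c$ in $x$, so $Z$ can be any compact metric space there. The construction requires one quadratic transport problem per population. Since $e_c\le W_1$, one may first replace $\mu$ by a finitely supported measure at $W_1$-distance at most $N^{-2/d}$, and that problem is then semi-discrete.
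\end{rem}

\subsection{The case of a quality space of lower dimension}\label{sec:low}

We now replace each piece $\rho_j$ by a random measure with the same center of mass. This device was used by Bourgain and Lindenstrauss \cite{bl} to approximate zonoids. We also use the observation of \cite{hsm} that the entropy of the set of $c$-transforms can be measured on $Z$. The gain over sampling comes from \eqref{flat}, which bounds the variances.

Two classical results are needed.
\begin{itemize}
\item (Bronshtein \cite{bronshtein}.) Let $0<\delta\le L$. The convex $L$-Lipschitz functions on $[0,1]^{d_0}$ that are bounded by $L$ can be covered by $\exp(C(L/\delta)^{d_0/2})$ balls of radius $\delta$ for the uniform norm.
\item (Bernstein's maximal inequality \cite[Lemmas 2.2.9 and 2.2.10]{vw}.) Let each of $S_1,\dots,S_p$ be a sum of independent centered variables bounded by $b$, and have variance at most $V$. Then
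\begin{equation}\label{bern}
\E\max_{l\le p}|S_l|\le C\big(\sqrt{V\log(2p)}+b\log(2p)\big).
\end{equation}
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:one}(b)]
The argument works for any real $k$ with $\max\{s,d_0\}\le k\le d$, and the theorem is the case $k=d_0$. Since $e_c\le W_1$, we may assume that $\mu$ is finitely supported and that $N\ge2(d+1)$. Let $n$ be the largest integer with $2(d+1)n^d\le N$, and put
\[
K:=n^d,\qquad\eta:=K^{-s/d},\qquad\delta_*:=K^{-s/k}\le\eta .
\]

\emph{The random measure.} Take the decomposition of Proposition \ref{prop:quad}, and split each term $m_j\rho_j$ into $\lceil Km_j\rceil$ identical terms. After relabeling, there are at most $2K$ terms and $m_j\le1/K$. The seminorm $R$ has not changed.

The probability measures on the support of $\rho_j$ with center of mass $x_j$ form a polytope, defined by nonnegativity and $d+1$ linear equations. Its vertices have at most $d+1$ atoms, and $\rho_j$ is a convex combination of them. So there are independent random vertices $\widehat\rho_j$ with $\E\widehat\rho_j=\rho_j$. The measure $\widehat\mu:=\sum_jm_j\widehat\rho_j$ has at most $N$ atoms.

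\emph{Increments.} Let $\psi,\psi'$ be $c$-transforms with $\|\psi-\psi'\|_\infty\le C\delta$. Then $\int(\psi-\psi')\,d(\widehat\mu-\mu)$ is the sum of the independent centered variables
\[
Y_j:=m_j\int(\psi-\psi')\,d(\widehat\rho_j-\rho_j),\qquad|Y_j|\le Cm_j\delta\le C\delta/K .
\]
In particular $\sum_j|Y_j|\le C\delta$. Moreover, $Y_j$ does not change when an affine function is subtracted from the integrand. Hence $\sum_j\E|Y_j|\le2R(\psi-\psi')\le C\eta$, by \eqref{flat}. Therefore
\begin{equation}\label{var}
\sum_j\E Y_j^2\le CK^{-1}\delta\min\{\delta,\eta\}.
\end{equation}

\emph{Nets.} Let $\Phi$ be the set of functions $\varphi(z)=\min_{x\in X}\{c(x,z)-\psi(x)\}$, with $\psi\in C(X)$, that vanish at $0$. Let $\Psi:=\{\varphi^c:\varphi\in\Phi\}$. Transforming three times is the same as transforming once, so every $c$-transform belongs to $\Psi$ up to an additive constant.

Let $0<\delta\le1$ and $t=\delta^{1/s}$. By Lemma \ref{lem:smooth}, each $\varphi\in\Phi$ is within $C\delta$ of $\Lambda|z|^2-u$, with $u$ convex and $\Lip(u)\le Ct^{s-2}$. Since $\varphi(0)=0$, also $|u|\le Ct^{s-2}$. As $t^{s-2}/\delta=t^{-2}$, Bronshtein's theorem gives a $C\delta$-net of $\Phi$ with at most $\exp(Ct^{-d_0})\le\exp(C\delta^{-k/s})$ elements. Doubling the radius, we may take the net inside $\Phi$. The map $\varphi\mapsto\varphi^c$ does not increase uniform distances, so the image of this net is a $C\delta$-net $\Psi_\delta\subset\Psi$. Since $\Psi$ has diameter at most $C$, we can take a single function for $\Psi_1$.

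\emph{Chaining.} Let $\delta_l=2^{-l}$, and let $l_*$ be the last index with $\delta_l\ge\delta_*$. For $\psi\in\Psi$, let $\psi_l$ be a nearest element of $\Psi_{\delta_l}$, and write
\[
\psi=\psi_0+\sum_{l=1}^{l_*}(\psi_l-\psi_{l-1})+(\psi-\psi_{l_*}).
\]
The last term is bounded by $C\delta_*$. At level $l$ there are at most $\exp(C\delta_l^{-k/s})$ possible increments, each bounded by $C\delta_l$. The bounds on the $Y_j$, with $\delta=1$, apply equally to the single function $\psi_0$, whose oscillation is at most $C$. So \eqref{bern} and \eqref{var} give
\[
\E\,e_c(\mu,\widehat\mu)\le C\delta_*+C\sum_{l=0}^{l_*}\Big(\sqrt{K^{-1}\min\{\delta_l,\eta\}\,\delta_l^{1-k/s}}+K^{-1}\delta_l^{1-k/s}\Big).
\]
Since $k\ge s$, the second term in the sum is at most $K^{-1}\delta_*^{1-k/s}=\delta_*$. The first term, as a function of $\delta_l$, is nonincreasing on $[\eta,1]$ and is a power function on $[\delta_*,\eta]$. It is thus bounded by the larger of its values at $\delta_*$ and at $\eta$, which are
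\[
K^{-s/k}\qquad\text{and}\qquad K^{-\frac12-\frac{2s-k}{2d}} .
\]
There are at most $C\log N$ levels and $K\ge N/C$. Hence some realization of $\widehat\mu$ satisfies the claimed bound.
\end{proof}

\begin{rem}\label{rem:one}
If $d_0=1<d$, the proof with $k=s$ gives the exponent $\frac12+\frac s{2d}$, while Theorem \ref{thm:one}(c) excludes exponents above $\frac12+\frac{2s-1}{2d}$. The two agree for $s=1$. For $s>1$ we do not know the optimal exponent.
\end{rem}

\section{Duality and convergence of equilibria}\label{sec:dual}

We now prove Theorem \ref{thm:teams}. By \eqref{ec} and Theorem \ref{thm:one}(a),(b), we already know that $|J-J_N|\le C\eps$ on $\PP(Z)$.

\subsection{Values and duality gap}

Let $(\theta_{z'})_{z'\in Z_h}$ be the multilinear nodal functions of the grid. They are nonnegative and reproduce affine functions, and $\theta_{z'}$ vanishes at distance more than $Ch$ from $z'$. Hence
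\begin{equation}\label{interp}
\Big|\sum_{z'\in Z_h}\theta_{z'}(z)\,c_i(x,z')-c_i(x,z)\Big|\le Ch^s\le CN_0^{-s/d_0}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:teams}(a)]
Take an equilibrium. In each plan $\gamma_i$, distribute the mass at $(x,z)$ among the points $(x,z')$ with weights $\theta_{z'}(z)$, as in \cite{bh}. The new plans have first marginals $\mu_i$ and a common second marginal in $\PP(Z_h)$. By \eqref{interp},
\[
\min J\le\min_{\PP(Z_h)}J\le\min J+C\eps .
\]
Since $|J-J_N|\le C\eps$, we get $|v_N-\min J|\le C\eps$ and $J(\nu^N)\le v_N+C\eps$.

Next, $\varphi_i^N=\sum_{z'}\varphi_i^N(z')\theta_{z'}$, so \eqref{interp} also gives
\[
(\varphi_i^N)^{c_i}(x)\ge\min_{z'\in Z_h}\{c_i(x,z')-\varphi_i^N(z')\}-Ch^s .
\]
Integrate against $\mu_i^N$ and sum over $i$. By duality for the discrete problem, the minima contribute $v_N$. By \eqref{ec}, replacing the $\mu_i^N$ with the $\mu_i$ on the left changes the sum by at most $C\eps$. Thus $\DD(\varphi^N)\ge v_N-C\eps$. Finally, $\DD(\varphi^N)\le\min J\le J(\nu^N)$.
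\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:teams}(b)]
This is the usual argument behind the variational principles of Br{\o}ndsted--Rockafellar and Ekeland. Consider
\[
\mathcal L(\nu',f):=J(\nu')+\int f\,d(\nu'-\nu^N)
\]
for $\nu'\in\PP(Z)$ and for $f$ with $\Lip(f)\le\sqrt\eps$ and $f(0)=0$. Both sets are convex and compact, and $\mathcal L$ is continuous, convex in $\nu'$ and affine in $f$. By the minimax theorem it has a saddle point $(\bar\nu,f)$. Then $\bar\nu$ minimizes $J(\nu')+\int f\,d\nu'$, which is the functional for the modified costs. Moreover,
\[
J(\bar\nu)+\sqrt\eps\,W_1(\bar\nu,\nu^N)=\mathcal L(\bar\nu,f)\le\mathcal L(\nu^N,f)=J(\nu^N)\le J(\bar\nu)+C\eps .\qedhere
\]
\end{proof}

\subsection{Qualities and transfers}

The next lemma turns a small duality gap into a distance. For the quadratic cost, coercivity estimates of this kind are due to M\'erigot and Ford, see \cite{ford}. We give a proof for general costs.

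\begin{lem}\label{lem:coer}
Let $c\in\KK_2$, $\varphi\in C(Z)$, $\psi=\varphi^c$ and $g(x,z):=c(x,z)-\psi(x)-\varphi(z)\ge0$. If the first marginal of $\gamma\in\PP(X\times Z)$ has a density bounded by $M$, then
\[
\int|\nabla_xc(x,z)-\nabla\psi(x)|\,d\gamma\le4d\Big(M\int g\,d\gamma\Big)^{1/2}.
\]
\end{lem}

\begin{proof}
The function $\psi$ is defined and $1$-Lipschitz on all of $\R^d$. Let $e$ be a coordinate vector of $\R^d$, let $t>0$, and put $q(x):=(\psi(x+te)-\psi(x))/t$. We have
\[
\psi(x\pm te)\le c(x\pm te,z)-\varphi(z)\le\psi(x)+g(x,z)\pm t\,\partial_ec(x,z)+t^2/2,
\]
and so
\[
q(x)-\frac t2-\frac{g(x,z)}t\le\partial_ec(x,z)\le q(x-te)+\frac t2+\frac{g(x,z)}t .
\]
If $\psi$ is differentiable at $x$, then $\nabla\psi(x)=\nabla_xc(x,z_x)$ for any $z_x$ with $g(x,z_x)=0$. Hence $\partial_e\psi(x)$ lies between $q(x)-t/2$ and $q(x-te)+t/2$. It follows that $\omega(x):=q(x-te)-q(x)+t$ is nonnegative and that
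\[
|\partial_ec(x,z)-\partial_e\psi(x)|\le\omega(x)+g(x,z)/t .
\]
Since $|q|\le1$ and the symmetric difference of $X$ and $X-te$ has volume at most $2t$, we have $\int_X\omega\le3t$. Thus $\int|\partial_ec-\partial_e\psi|\,d\gamma\le3Mt+t^{-1}\int g\,d\gamma$. Optimize in $t$ and sum over $e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:teams}(c)]
Let $(\varphi_i,\gamma_i,\nu)$ be an equilibrium, and let $g_i:=c_i-\varphi_i^{c_i}-\varphi_i\ge0$. For $\nu'\in\PP(Z)$ and optimal plans $\gamma_i'\in\Pi(\mu_i,\nu')$, the constraint $\sum_i\varphi_i=0$ gives
\[
\sum_i\int g_i\,d\gamma_i'=J(\nu')-\min J .
\]
In particular $\int g_1\,d\gamma_1=0$, so Lemma \ref{lem:coer} shows that $\nabla_xc_1=\nabla\varphi_1^{c_1}$ holds $\gamma_1$-almost everywhere. Glue $\gamma_1$ and $\gamma_1'$ along $\mu_1$ to obtain a coupling of $\nu$ and $\nu'$. By \eqref{twist} and the lemma,
\begin{equation}\label{growth}
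\tau W_1(\nu,\nu')\le\int|\nabla_xc_1-\nabla\varphi_1^{c_1}|\,d\gamma_1'\le4d_1\sqrt{M\,(J(\nu')-\min J)} .
\end{equation}
This proves uniqueness and, by part (a), the estimate for $\nu^N$.

Now let $g_i^N\ge0$ be defined in the same way from $\varphi^N$. Then
\[
\sum_i\int g_i^N\,d\gamma_i=\min J-\DD(\varphi^N)\le C\eps .
\]
Apply Lemma \ref{lem:coer} to $\varphi_1^N$ and $\gamma_1$, and use again that $\nabla_xc_1=\nabla\varphi_1^{c_1}$ holds $\gamma_1$-almost everywhere. This gives the estimate for the transfers.
\end{proof}

\subsection{Application to Wasserstein barycenters}

Let all the spaces be $[0,1]^d$, let all the $N_i$ be comparable to $N$, and let $c_i=\lambda_i|x-z|^2$ with $\lambda_i>0$ and $\sum_i\lambda_i=1$. On $X_i\times Z$, the cost $c_i$ agrees with $C\lambda_i$ times an element of $\KK_2$, so the errors above are summed with the weights $\lambda_i$. For arbitrary measures, and uniformly in $I$,
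\[
|v_N-\min J|+J(\nu^N)-\min J\le CN^{-2/d}.
\]
If $\mu_1$ has a density bounded by $M$, then \eqref{growth}, applied after dividing the costs by $C\lambda_1$, gives
\[
W_1(\nu^N,\nu)\le C\,(M/\lambda_1)^{1/2}\,N^{-1/d}.
\]
No lower bound on the density and no condition on the supports is needed. Since $W_2^2\le\sqrt d\,W_1$, the rate in $W_2$ is $N^{-1/(2d)}$, compared with $N^{-1/(6d)}$ for the discretization in \cite[Corollary 1.8]{cdm}. The rate in $W_1$ is optimal. Indeed, if all the $\mu_i$ are the Lebesgue measure, then so is $\nu$, and its distance to any measure with $N$ atoms is at least $N^{-1/d}/C$.

For the other powers $|x-z|^p$, $p\ge1$, used in the simulations of \cite{coo}, parts (a) and (b) of Theorem \ref{thm:teams} apply with $s=\min\{p,2\}$.

\section{Optimality of the rates}\label{sec:lower}

Divide $X$ and $Z$ into open cubic cells of side $h$, where $1/h$ is an integer. For a cell $A$, let $\beta_A$ be the rescaled copy, supported in $A$, of a fixed smooth nonnegative bump with maximum $1$. We write $A$ for cells of $X$ and $B$ for cells of $Z$. There is $\kappa_0>0$, depending only on the dimensions, such that for every set $T$ of pairs of cells
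\begin{equation}\label{bump}
c_T(x,z):=-\kappa_0h^s\sum_{(A,B)\in T}\beta_A(x)\beta_B(z)
\end{equation}
belongs to $\KK_s$. Indeed the supports are disjoint, so $|\nabla c_T|\le C\kappa_0h^{s-1}$ and $|D^2c_T|\le C\kappa_0h^{s-2}$.

\subsection{Number of atoms}

We choose $T$ so that the $c$-transforms encode the rows of a Hadamard matrix. This lets us use the classical orthogonality argument for discrepancy lower bounds (see \cite[Chapter 4]{matousek}).

\begin{prop}\label{prop:lower}
Let $d_0=k\le d$, let $\mu$ be the Lebesgue measure on $X$, and let $r\ge\max\{d,2\}$ be an integer. For every $N$ there is $c\in\KK_s$ such that every $\mu'\in\PP(X)$ with at most $N$ atoms satisfies
\[
e_c(\mu,\mu')\ge C_r^{-1}N^{-\frac sd-\frac r{2(r-1)}\left(1-\frac kd\right)},
\]
where $C_r$ depends only on $r$ and the dimensions.
\end{prop}

\begin{proof}
\emph{The cost.} Let $q\ge1$ be the largest power of two with $q^{r-1}\le N^{1-k/d}$. Since $1-k/d\le1-1/r$, we have $q^r\le N$. With $G:=\lceil2Nq^{-r}\rceil$,
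\[
2N\le Gq^r\le3N,\qquad2rqG\le6rNq^{1-r}\le C_rN^{k/d}.
\]
So we can choose $h\ge N^{-1/d}/C_r$ such that $X$ has at least $Gq^r$ cells and $Z$ has at least $2rqG$ cells. Write $[q]=\{1,\dots,q\}$. Label distinct cells of $X$ by $(g,a)\in[G]\times[q]^r$, and distinct cells of $Z$ by $(g,l,j,\sigma)\in[G]\times[r]\times[q]\times\{\pm1\}$.

Let $H$ be a $q\times q$ matrix with entries $\pm1$ and orthogonal rows. Let $T$ consist of the pairs $\big((g,a),(g,l,j,\sigma)\big)$ with the same $g$ and with $H_{j,a_l}=\sigma$. Take $c=c_T$.

\emph{Test functions.} For a set $S$ of cells of $Z$, put $\varphi_S:=-\kappa_0h^s\sum_{B\notin S}\beta_B$. Let $\chi_S(A)=1$ if $(A,B)\in T$ for some $B\in S$, and $\chi_S(A)=0$ otherwise. The function $c(x,\cdot)-\varphi_S$ is nonnegative on the cells outside $S$, vanishes on the cell boundaries, and equals $c(x,\cdot)$ on the cells of $S$. Hence
\begin{equation}\label{test}
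\varphi_S^c=-\kappa_0h^s\sum_A\chi_S(A)\,\beta_A .
\end{equation}

\emph{Empty cells.} Let $\mu'$ have at most $N$ atoms, and define vectors $\xi^g\in\R^{[q]^r}$ by $\xi^g_a:=\int\beta_{(g,a)}\,d(\mu-\mu')$. Let $n_g\le q^r$ be the number of cells $(g,a)$ that contain no atom. For these cells $\xi_a^g\ge h^d/C$, and $\sum_gn_g\ge N$. With the Euclidean norm, we get
\begin{equation}\label{mass}
\sum_g|\xi^g|\ge\frac{h^d}C\sum_g\sqrt{n_g}\ge\frac{h^dN}{Cq^{r/2}}\ge C_r^{-1}q^{-r/2}.
\end{equation}

\emph{Orthogonality.} Fix $g$. The $q^r$ vectors $a\mapsto\prod_lH_{b_l,a_l}$, indexed by $b\in[q]^r$, are orthogonal and have squared norm $q^r$. By Parseval's identity, some $b$ satisfies
\[
\Big|\sum_a\xi_a^g\prod_lH_{b_l,a_l}\Big|\ge|\xi^g| .
\]
For $\sigma\in\{\pm1\}^r$, let $S(\sigma):=\{(g,l,b_l,-\sigma_l):l\in[r]\}$. Then $1-\chi_{S(\sigma)}(g,a)$ is the indicator of the event that $H_{b_l,a_l}=\sigma_l$ for all $l$. Since $\sum_\sigma\sigma_1\cdots\sigma_r=0$,
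\[
\prod_lH_{b_l,a_l}=-\sum_\sigma\sigma_1\cdots\sigma_r\,\chi_{S(\sigma)}(g,a).
\]
So one of these $2^r$ sets, which we call $S_g$, satisfies $|t_g|\ge2^{-r}|\xi^g|$, where $t_g:=\sum_a\xi_a^g\chi_{S_g}(g,a)$.

Among the indices $g$ with $t_g\ge0$ and those with $t_g<0$, keep the family with the larger sum of $|t_g|$. Let $S$ be the union of the corresponding sets $S_g$. Cells with different $g$ are not related by $T$, so \eqref{test} and \eqref{mass} give
\[
\Big|\int\varphi_S^c\,d(\mu-\mu')\Big|\ge\kappa_0h^s\,2^{-r-1}\sum_g|\xi^g|\ge C_r^{-1}N^{-s/d}q^{-r/2}.
\]
We conclude with \eqref{ec} and $q^{r-1}\le N^{1-k/d}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}(c)]
A lower bound remains valid when either dimension is increased: let the cost ignore the new coordinates, and project $\mu'$. With $k=\min\{d,d_0\}$, we may thus use Proposition \ref{prop:lower} in dimensions $(k,k)$ and $(d,k)$. The first choice gives exactly the exponent $s/k$. The second gives an exponent that tends to $\frac12+\frac{2s-k}{2d}$ as $r\to\infty$.
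\end{proof}

By \eqref{converse}, $\int\varphi_S^c\,d\mu$ is the value of \eqref{primal} for two populations with $\mu_1=\mu$, $c_1=c$ and $c_2(x,z)=-\varphi_S(z)$. For small $\kappa_0$, this second cost is also in $\KK_s$. So the lower bound holds for the value of an actual matching problem, whenever the first population is discretized without knowledge of the second.

\subsection{Size of the linear program}

Fix $I\ge2$. With the atoms of Theorem \ref{thm:one}(a), the program \eqref{LP} reaches an accuracy $\eps$ using $O(\eps^{-(d_i+d_0)/s})$ values of $c_i$. No deterministic method that accesses the costs through their values can do with fewer, up to a constant factor.

To see this, let $\mu_1$ be the Lebesgue measure and let $c_i=0$ for $i\ge2$, so that $\min J=\int\min_zc_1(x,z)\,dx$. Suppose that, on the input $c_1=0$, a method reads fewer than $\frac12h^{-d_1-d_0}$ values of $c_1$. Let $T$ be the set of pairs $(A,B)$ such that $A\times B$ contains none of the points read. The method returns the same answer for $c_1=0$ and for $c_1=c_T$. At least half of the cells $A$ occur in $T$, so the two exact values differ by at least $h^s/C$. An accuracy $\eps$ therefore requires at least $\eps^{-(d_1+d_0)/s}/C$ values of $c_1$.

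\begin{thebibliography}{CRLVP20}

\bibitem[AC11]{ac}
M.~Agueh and G.~Carlier.
\newblock Barycenters in the Wasserstein space.
\newblock {\em SIAM J. Math. Anal.}, 43(2):904--924, 2011.

\bibitem[BH17]{bh}
S.~Bartels and S.~Hertzog.
\newblock Error bounds for discretized optimal transport and its reliable efficient numerical solution.
\newblock arXiv:1710.04888, 2017.

\bibitem[BL88]{bl}
J.~Bourgain and J.~Lindenstrauss.
\newblock Distribution of points on spheres and approximation by zonotopes.
\newblock {\em Israel J. Math.}, 64:25--31, 1988.

\bibitem[Bre91]{brenier}
Y.~Brenier.
\newblock Polar factorization and monotone rearrangement of vector-valued functions.
\newblock {\em Comm. Pure Appl. Math.}, 44(4):375--417, 1991.

\bibitem[Bro76]{bronshtein}
E.~M. Bronshtein.
\newblock $\varepsilon$-entropy of convex sets and functions.
\newblock {\em Siberian Math. J.}, 17:393--398, 1976.

\bibitem[CCM10]{ccm}
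F.~Chazal, D.~Cohen-Steiner, and Q.~M\'erigot.
\newblock Boundary measures for geometric inference.
\newblock {\em Found. Comput. Math.}, 10:221--240, 2010.

\bibitem[CDM24]{cdm}
G.~Carlier, A.~Delalande, and Q.~M\'erigot.
\newblock Quantitative stability of barycenters in the Wasserstein space.
\newblock {\em Probab. Theory Related Fields}, 188:1257--1286, 2024. arXiv:2209.10217.

\bibitem[CE10]{ce}
G.~Carlier and I.~Ekeland.
\newblock Matching for teams.
\newblock {\em Economic Theory}, 42(2):397--418, 2010.

\bibitem[COO15]{coo}
G.~Carlier, A.~Oberman, and \'E.~Oudet.
\newblock Numerical methods for matching for teams and Wasserstein barycenters.
\newblock {\em ESAIM Math. Model. Numer. Anal.}, 49(6):1621--1642, 2015. arXiv:1411.3602.

\bibitem[CRLVP20]{chizat}
L.~Chizat, P.~Roussillon, F.~L\'eger, F.-X. Vialard, and G.~Peyr\'e.
\newblock Faster Wasserstein distance estimation with the Sinkhorn divergence.
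\newblock In {\em Advances in Neural Information Processing Systems 33}, 2020.

\bibitem[Dud74]{dudley}
R.~M. Dudley.
\newblock Metric entropy of some classes of sets with differentiable boundaries.
\newblock {\em J. Approx. Theory}, 10:227--236, 1974.

\bibitem[For26]{ford}
W.~Ford.
\newblock Quantitative stability, coercivity and uniqueness of optimal transport plans.
\newblock arXiv:2609.35574, 2026.

\bibitem[HSM24]{hsm}
S.~Hundrieser, T.~Staudt, and A.~Munk.
\newblock Empirical optimal transport between different measures adapts to lower complexity.
\newblock {\em Ann. Inst. Henri Poincar\'e Probab. Stat.}, 60(2):824--846, 2024.

\bibitem[HZ26]{hz}
B.-X. Han and Z.-N. Zhu.
\newblock Two-mode stability for multi-marginal optimal transport maps.
\newblock arXiv:2606.23037, 2026.

\bibitem[KNP96]{knp}
C.~Katscher, E.~Novak, and K.~Petras.
\newblock Quadrature formulas for multivariate convex functions.
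\newblock {\em J. Complexity}, 12:5--16, 1996.

\bibitem[Mat99]{matousek}
J.~Matou\v{s}ek.
\newblock {\em Geometric Discrepancy}.
\newblock Springer, 1999.

\bibitem[MN24]{mn}
T.~Manole and J.~Niles-Weed.
\newblock Sharp convergence rates for empirical optimal transport with smooth costs.
\newblock {\em Ann. Appl. Probab.}, 34:1108--1135, 2024.

\bibitem[NX23]{nx}
A.~Neufeld and Q.~Xiang.
\newblock Feasible approximation of matching equilibria for large-scale matching for teams problems.
\newblock arXiv:2308.03550, 2023.

\bibitem[Vil09]{villani}
C.~Villani.
\newblock {\em Optimal Transport: Old and New}.
\newblock Springer, 2009.

\bibitem[VW96]{vw}
A.~W. van der Vaart and J.~A. Wellner.
\newblock {\em Weak Convergence and Empirical Processes}.
\newblock Springer, 1996.

\end{thebibliography}

\end{document}
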